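# Limits of Quantum Dense Network Coding without Group Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense network coding lets two entangled senders deliver certain group products to a receiver with half as many qubits as bits. We study which other functions admit such savings, allowing arbitrary encodings and any finite-dimensional entanglement between the senders. We prove a dichotomy for every fixed integer polynomial that depends on two variables and is evaluated modulo a large prime $p$. If it is a polynomial in $g(x)+h(y)$ or in $g(x)h(y)$, then $\frac12\log p+O(1)$ qubits per sender suffice without error. Otherwise, at error at most $1/(2p)$, some sender must transmit $\log p-O(1)$ qubits, essentially the length of its input. In this second case, even computing many instances jointly with error $1/4$ costs at least $\frac32\log p-O(1)$ qubits per instance in total. A new protocol attains this rate for $xy+x^2$. Both lower bounds extend to almost every Latin square, up to doubly logarithmic terms. Finally, we characterize the Latin squares that meet the cut-set bound exactly and without error.

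## 1 Introduction

Entanglement with a receiver halves the cost of sending classical data, whatever that data will be used for [2]. Entanglement shared only among senders is a more selective resource. It cannot compress their inputs, but it can compress some functions of them. This effect underlies quantum private information retrieval [3] and linear computation over quantum multiple access channels [4, 5].

Much less is known about when it fails. Suruga [7] determined the asymptotic cost of every total function in the simultaneous message model, both without entanglement and with entanglement that reaches the receiver. He asked what determines the rate when only the senders are entangled. Jain and Klauck [8] had already found that a lower-bound argument for simultaneous messages breaks down in this setting. Other arguments rely on a privacy requirement and either exclude entanglement [9] or bound the entanglement rather than the communication [10].

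Recently, George and Doolittle [1] introduced dense network coding (DNC). They showed that certain groups of order $d^2$ can be multiplied using one $d$-dimensional message from each sender, and they anticipated that more general states and encodings would reach further functions. Their follow-up [6] develops DNC with graph states. For a Latin square of order $N$ and message dimensions $d_1,d_2$, the cut-set bounds for exact computation are

$$d_1d_2\ge N,\qquad d_1,d_2\ge\sqrt N. \tag{1}$$

We know of no stronger earlier bound for entangled senders. Since (1) ignores the structure of the square, it leaves open the possibility that every square can be dense network coded.

In this work, we prove converses that detect algebraic structure and do not depend on the amount of entanglement. They show that almost every Latin square has essentially no advantage in the larger signaling dimension when the error is at most $1/N$. For a fixed polynomial over large prime fields, they determine exactly when the factor-two advantage exists. The exceptional polynomials are those of the Elekes–Rónyai theorem in additive combinatorics [11, 12]. We also give a function whose asymptotic rate, determined up to an additive constant, is $3/2$ times the cut-set bound. This partially answers Suruga's question.

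## 2 Results

### 2.1 Multiaccess Networks and Collision Graphs

We use the network $\mathbf Q^E(d_1,d_2)$ of [1]. A *strategy* for $f:\mathcal X\times\mathcal Y\to\mathcal Z$ consists of the following.

- The senders share a state of any finite dimension.
- On inputs $x$ and $y$, they apply channels $\mathcal E_x$ and $\mathcal F_y$, with outputs $C_1$ and $C_2$ of dimensions $d_1$ and $d_2$.
- The receiver measures the resulting state $\rho_{xy}$ with a POVM $\{\Pi_z\}$.

Sender $i$ thus transmits $\log d_i$ qubits, with logarithms in base two. Inputs are uniform and independent. We write

$$\sigma_z=\frac1{|\mathcal X||\mathcal Y|}\sum_{f(x,y)=z}\rho_{xy},\qquad \bar\rho=\sum_z\sigma_z,\qquad P_S=\sum_z\operatorname{Tr}\Pi_z\sigma_z .$$

The *error* is $\varepsilon=1-P_S$. A strategy for $n$ instances may encode them jointly, and it succeeds when all $n$ outputs are correct.

The *collision graph* of $f$ is the bipartite graph on $\mathcal X^2$ and $\mathcal Y^2$ in which

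$$(x,x')\sim(y,y')\iff f(x,y)=f(x',y').$$

For a group table it is a disjoint union of complete bipartite graphs. Our converses concern the opposite extreme.

**Definition.** Let $|\mathcal X|=|\mathcal Y|=N\ge2$, and let $\mu$ be a positive integer. The function $f$ is *$\mu$-sparse* if:

1. No value occurs more than $\mu$ times in a row or column of its table.
2. On each side of the collision graph, one can mark at most $\mu N$ vertices and colour all vertices with $\mu$ colours, so that two distinct vertices of the same side and colour have at most $\mu$ unmarked common neighbours.

By the first condition, every vertex has degree at most $\mu N$.

### 2.2 A Dichotomy for Polynomials

Call $P\in\mathbb Z[x,y]$ *group-like* if $P=Q(g(x)+h(y))$ or $P=Q(g(x)h(y))$ for univariate polynomials $Q,g,h$ over $\mathbb Q$.

**Theorem 1 (Dichotomy).** Fix $P\in\mathbb Z[x,y]$ depending on both variables. Evaluate it on $\mathbb F_p\times\mathbb F_p$ for a sufficiently large prime $p$. The $O(1)$ terms below depend only on $P$.

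1. If $P$ is group-like, it can be computed without error using $\frac12\log p+O(1)$ qubits per sender.
2. If $P$ is not group-like, every strategy with error at most $1/(2p)$ has a sender who transmits at least $\log p-O(1)$ qubits.
3. If $P$ is not group-like, then for every $n$, every strategy for $n$ instances with error at most $1/4$ transmits at least $n(\frac32\log p-O(1))$ qubits in total.
4. The polynomial $xy+x^2$ is not group-like. For even $n$, its $n$ instances can be computed without error using at most $n(\frac32\log p+3)$ qubits in total.

The least $d$ for which $\mathbf Q^E(d,d)$ computes $P$ exactly is therefore $\Theta(\sqrt p)$ or $\Theta(p)$, with nothing in between. For the lower bound in the first case, note that $P$ takes $\Omega(p)$ values. Theorem 1 is deduced in Appendix D from the results below.

### 2.3 Functions without a Communication Advantage

**Theorem 2.** If $f$ is $\mu$-sparse, every strategy in $\mathbf Q^E(d_1,d_2)$ satisfies

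$$\sum_z\operatorname{Tr}\sigma_z^2\le20\,\mu^{5/2}\,\frac{d_1+d_2}{N}\operatorname{Tr}\bar\rho^{\,2}. \tag{2}$$

Consequently:

1. If $\varepsilon\le1/N$, then $d_1+d_2\ge N/(320\mu^{5/2})$.
2. If $\bar\rho$ is maximally mixed, then $P_S^2\le20\mu^{5/2}(d_1+d_2)/N$.

Sending both inputs classically uses $d_1=d_2=N$, so Item 1 is optimal up to the factor depending on $\mu$. The proof is in Appendix B.

### 2.4 A Noise Robust Bound on Total Communication

The next bound tolerates constant error and block coding, with no assumption on $\bar\rho$. It is proved in Appendix C.

**Theorem 3.** If $f$ is $\mu$-sparse, every strategy for $n$ instances with error at most $1/3$ satisfies

$$d_1d_2\ge\frac1{4\cdot10^6}\left(\frac{N^{3/2}}{3\mu^2}\right)^{n}.$$

**Corollary 4.** A $1-o(1)$ fraction of the Latin squares of order $N$ are $3\lceil\log N\rceil$-sparse. For each such square, error at most $1/N$ forces some sender to transmit $\log N-O(\log\log N)$ qubits. Computing $n$ instances with error at most $1/3$ costs at least $n(\frac32\log N-O(\log\log N))$ qubits in total.

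### 2.5 Dense Network Coding of Affine Maps

The exponent $3/2$ is attained by a protocol in which Sender 2 keeps half of its system. It is based on coherent erasure [14].

Let $H=(\mathbb F_p^\times)^2\cong\mathbb Z_{p-1}^2$. Index the discrete Weyl operators on $\mathbb C^{p-1}$ by $H$, so that $W_tW_a=\phi(t,a)W_{ta}$ for phases $\phi(t,a)$. Let $|\Phi\rangle$ be maximally entangled on $\mathbb C^{p-1}\otimes\mathbb C^{p-1}$, and let $\chi(r)=e^{2\pi ir/p}$. For $\ell\in\{0,1\}^2$, put $w_\ell=w(\ell_1)w(\ell_2)$, where $w(1)=1/p$ and $w(0)=1/(p(p-1))$.

> **Protocol 1. Two Affine Evaluations**
>
> **Inputs:** Sender 1 has $a\in H$ and $b\in\mathbb F_p^2$. Sender 2 has $y\in\mathbb F_p^2$. They share $\sum_{\ell}\sum_{s\in H}\sqrt{w_\ell}\,|\ell,s\rangle|\ell,s\rangle$.
>
> 1. Sender 1 applies $|\ell,ta\rangle\mapsto\phi(t,a)\chi(\sum_i\ell_it_ib_i)|\ell,t\rangle$ and sends its whole system.
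> 2. Sender 2 applies $|\ell,s\rangle\mapsto\chi(\sum_i\ell_is_iy_i)|\ell\rangle(W_s\otimes I)|\Phi\rangle$. It sends $\ell$ and the first half of the pair.
> 3. Controlled on $t$, the receiver applies $W_t^\dagger$ to that half. It then measures the remaining registers to distinguish the states $|\theta_z\rangle=\sum_{\ell,t}\sqrt{w_\ell}\,\chi(\sum_i\ell_it_iz_i)|\ell,t\rangle|\ell\rangle$.

**Theorem 5.** Protocol 1 outputs $z=(a_iy_i+b_i)_{i=1,2}$ without error, with $d_1=4(p-1)^2$ and $d_2=4(p-1)$.

*Proof.* Both encodings are unitary. Substituting $s=ta$, the encoded state is

$$\sum_{\ell,t}\sqrt{w_\ell}\,\chi\Big(\sum_i\ell_it_iz_i\Big)|\ell,t\rangle|\ell\rangle(W_tW_a\otimes I)|\Phi\rangle .$$

The controlled operation turns this into $|\theta_z\rangle\otimes(W_a\otimes I)|\Phi\rangle$. Under the weights $w_\ell$, the vector $(\ell_it_i)_i$ is uniform on $\mathbb F_p^2$. Hence the states $|\theta_z\rangle$ are orthonormal. ∎

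### 2.6 Necessity of Tightly Network Codeable Groups

A group of order $d^2$ is *tightly network codeable* (TNC) [1] if it indexes unitaries on $\mathbb C^d$ with $\operatorname{Tr}U_g^\dagger U_h=d\,\delta_{gh}$ and $U_gU_h\propto U_{gh}$. At the cut-set bound itself, more general states and channels give nothing new.

**Theorem 6.** Let $f$ be a Latin square of order $N=d_1d_2$. Some strategy in $\mathbf Q^E(d_1,d_2)$ computes $f$ without error if and only if $d_1=d_2$ and $f$ is the table of a TNC group, up to relabelling its rows, columns and symbols.

The proof is in Appendix E.

## 3 Discussion

The factor-two advantage of DNC depends on the algebra of the function. Among fixed polynomials over large prime fields it occurs exactly in the group-like cases, and almost every Latin square lacks it. Protocol 1 shows that a smaller advantage in total communication can survive.

Several questions remain open. Theorem 2 concerns one instance, and at constant error we obtain its conclusion only under an assumption on $\bar\rho$. Theorem 3 is not a strong converse. The total rate of a typical Latin square lies between $(\frac32-o(1))\log N$ and $2\log N$, and we do not determine it. Our method also does not address Boolean functions, whose collision graphs are dense.

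## 4 Methods

### 4.1 From Communication to Overlaps

If many inputs are encoded in a small space, their states must overlap. Correctness requires these overlaps to lie mainly on edges of the collision graph. Each overlap factorizes as

$$\operatorname{Tr}\rho_{xy}\rho_{x'y'}=\operatorname{Tr}A_{(x,x')}B_{(y,y')},$$

where each factor is a positive operator determined by one sender's encoding and the shared state. Related purity computations appear in [9, 10].

### 4.2 Controlling Overlaps by Common Neighbours

Lemma 7 shows that such a factorization cannot concentrate much weight on a graph in which vertices have few common neighbours. It builds on fourth-moment estimates for lacunary matrices [15] and on the truncation method of [16]. Its closest relatives concern four-cycle-free Boolean matrices [17] and block design matrices [18]. Our version allows operator weights and has no dependence on dimension, which is what accommodates arbitrary entanglement.

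### 4.3 Allowing Constant Error

Rare events can dominate a purity. To remove them, we smooth one sender's state by the method of [19], in only one factor of the overlap. We compare the smoothed and original states using the logarithmic-derivative test of [20]. Complete positivity then makes the estimate multiplicative over instances.

## Appendix A: Preliminaries

**Norms.** We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms, and $\langle S,T\rangle=\operatorname{Tr}S^\dagger T$. Linear maps on matrices are treated as operators on Hilbert–Schmidt space.

The inner product of two maps equals that of their Choi operators $\sum_{ij}\mathcal M(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. For completely positive (CP) maps with Kraus operators $M_i$ and $M'_j$, this gives

$$\langle\mathcal M,\mathcal M'\rangle=\sum_{ij}|\langle M_i,M'_j\rangle|^2\ge0,\qquad\|\mathcal M\|_2\le\operatorname{Tr}\mathcal M(I). \tag{3}$$

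**Strategies.** Let $A$ be Sender 1's share of the entanglement, and let $\xi$ be its state. By restricting to the support, assume $\xi$ is invertible. Let $\omega_y$ be the state on $AC_2$ after Sender 2 encodes. Let $\mathcal S_y$ be the CP map with Choi operator $\omega_y$, so that $\rho_{xy}$ is the Choi operator of $\mathcal E_x\mathcal S_y$. Kraus operators $K_{xi}$ of $\mathcal E_x$ and $L_{yj}$ of $\mathcal S_y$ satisfy

$$\sum_iK_{xi}^\dagger K_{xi}=I,\qquad\sum_jL_{yj}L_{yj}^\dagger=\xi,\qquad\sum_jL_{yj}^\dagger L_{yj}=(\operatorname{Tr}_A\omega_y)^T. \tag{4}$$

Put $\Gamma(T)=\xi^{1/4}T\xi^{1/4}$, $e_x=\mathcal E_x\Gamma$ and $s_y=\Gamma^{-1}\mathcal S_y$. Then $e_x^\dagger(I)=s_y(I)=\xi^{1/2}$. By (3), the maps $e_xe_x^\dagger$ and $s_y^\dagger s_y$ have Hilbert–Schmidt norm at most one. Hence

$$\|e_{x'}^\dagger e_x\|_2^2=\langle e_xe_x^\dagger,e_{x'}e_{x'}^\dagger\rangle\le1,\qquad\|s_ys_y^\dagger\|_2\le1. \tag{5}$$

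**Two standard tools.** If $\Psi$ is unital and CP, $\zeta$ is a state, and $\beta=\Psi^\dagger(\zeta)$, then [21]

$$\|\zeta^{1/4}\Psi(T)\zeta^{1/4}\|_2\le\|\beta^{1/4}T\beta^{1/4}\|_2. \tag{6}$$

For $S>0$, the derivative of the natural logarithm at $S$ is the CP map

$$\mathcal H_S(T)=\int_0^\infty(S+w)^{-1}T(S+w)^{-1}\,dw.$$

It satisfies $\mathcal H_S(S)=I$. In an eigenbasis of $S$, it divides $T_{ij}$ by the logarithmic mean of the $i$th and $j$th eigenvalues. This mean lies between their geometric and arithmetic means.

## Appendix B: Bounds on the Larger Signaling Dimension

**Lemma 7.** Consider a finite bipartite graph in which two distinct vertices on the same side have at most $\mu$ common neighbours, where $\mu\ge1$. Attach operators $0\le A_u\le X$ to its left vertices and $0\le B_v\le Y$ to its right vertices, where $X,Y>0$ act on a common finite-dimensional space. Put $\mathsf A=\sum_uA_u$ and $\mathsf B=\sum_vB_v$. Then

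$$\sum_{u\sim v}\operatorname{Tr}A_uB_v\le19\sqrt\mu\left(\sqrt{\operatorname{Tr}\mathsf AY}+\sqrt{\operatorname{Tr}X\mathsf B}\right)\sqrt{\operatorname{Tr}\mathsf{AB}}.$$

*Proof.* Let $G$ be the block matrix with $G_{uv}=A_u^{1/2}B_v^{1/2}$. Obtain $E$ from $G$ by setting the blocks with $u\not\sim v$ to zero. Then $\|G\|_2^2=\operatorname{Tr}\mathsf{AB}$, and the left side of the claim is $\|E\|_2^2$. We may assume $E\ne0$.

*Dyadic decomposition.* Write $\operatorname{diag}$ for the block-diagonal part. Put $D=\operatorname{diag}(EE^\dagger)$ and $D'=\operatorname{diag}(E^\dagger E)$. For $s\in\mathbb Z$, let $P_s$ and $P'_s$ be their spectral projections onto $[4^s,4^{s+1})$. These projections are block diagonal, and $E=\sum_{s,r}P_sEP'_r$. Define

$$Q_s=\sum_{r\ge s}P'_r,\qquad E_s=P_sEQ_s,\qquad\Lambda_s=\big(\operatorname{diag}(E_s^\dagger E_s)+4^sQ_s\big)^{1/2}.$$

Summing a geometric series gives

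$$\sum_s\|\Lambda_s\|_2^2\le\|E\|_2^2+\tfrac43\operatorname{Tr}D'=\tfrac73\|E\|_2^2. \tag{7}$$

Fix $s$ and let $\Theta=E_s\Lambda_s^{-1}$, with the inverse taken on the range of $Q_s$. This matrix is supported on the edges, and

$$\operatorname{diag}(\Theta^\dagger\Theta)\le I,\qquad\operatorname{diag}(\Theta\Theta^\dagger)\le4^{-s}P_sDP_s\le4I.$$

*Fourth moment.* For $v'\ne v$, the block $(\Theta^\dagger\Theta)_{vv'}$ is a sum of at most $\mu$ nonzero terms. The operator Cauchy–Schwarz inequality gives

$$\big((\Theta^\dagger\Theta)^2\big)_{vv}\le I+\mu\sum_u\Theta_{uv}^\dagger\Big(\sum_{v'}\Theta_{uv'}\Theta_{uv'}^\dagger\Big)\Theta_{uv}\le5\mu I.$$

Cap the singular values of $\Theta$ at $t>0$, writing $\Theta=\Theta_1+\Theta_2$ with $\|\Theta_1\|\le t$. Since $(r-t)_+\le r^2/(4t)$ for $r\ge0$, we have

$$\operatorname{diag}(\Theta_2^\dagger\Theta_2)\le\frac{\operatorname{diag}((\Theta^\dagger\Theta)^2)}{16t^2}\le\frac\mu{t^2}I.$$

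As $\Lambda_s$ is block diagonal, it follows that $\|\Theta_2\Lambda_s\|_2\le\sqrt\mu\,\|\Lambda_s\|_2/t$.

*Factorization.* Write $G=UV$, where $U$ is the column of blocks $A_u^{1/2}Y^{1/2}$ and $V$ is the row of blocks $Y^{-1/2}B_v^{1/2}$. The latter blocks are contractions, so $\|V\Lambda_s\|_2\le\|\Lambda_s\|_2$. Therefore

$$\begin{aligned}\|E_s\|_2^2=\langle\Theta,P_sG\Lambda_s\rangle&\le t\|P_sG\Lambda_s\|_1+\|\Theta_2\Lambda_s\|_2\|P_sG\|_2\\&\le\|\Lambda_s\|_2\Big(t\|P_sU\|_2+\frac{\sqrt\mu}t\|P_sG\|_2\Big).\end{aligned}$$

Sum over $s$, using Cauchy–Schwarz, (7) and $\|U\|_2^2=\operatorname{Tr}\mathsf AY$. This gives

$$\sum_{r\ge s}\|P_sEP'_r\|_2^2\le\sqrt{7/3}\,\|E\|_2\Big(t\sqrt{\operatorname{Tr}\mathsf AY}+\frac{\sqrt\mu}t\|G\|_2\Big).$$

Exchanging the two sides bounds the sum over $r\le s$, with $\operatorname{Tr}X\mathsf B$ in place of $\operatorname{Tr}\mathsf AY$. Adding the two estimates yields

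$$\|E\|_2\le\sqrt{7/3}\,\Big(t\big(\sqrt{\operatorname{Tr}\mathsf AY}+\sqrt{\operatorname{Tr}X\mathsf B}\big)+\frac{2\sqrt\mu}t\|G\|_2\Big).$$

Optimizing $t$ and squaring gives the claim with constant $56/3<19$. ∎

*Proof of Theorem 2.* Put $S=\sum_z\operatorname{Tr}\sigma_z^2$. If $d_1+d_2\ge N$, every assertion is immediate, since $S\le\operatorname{Tr}\bar\rho^2$. Assume $d_1+d_2<N$.

Write $|T\rangle$ for a matrix $T$ regarded as a vector in Hilbert–Schmidt space. For $u=(x,x')$ and $v=(y,y')$, define

$$A_u=\sum_{i,i'}|K_{xi}^\dagger K_{x'i'}\rangle\langle K_{xi}^\dagger K_{x'i'}|,\qquad B_v=\sum_{j,j'}|L_{yj}L_{y'j'}^\dagger\rangle\langle L_{yj}L_{y'j'}^\dagger|.$$

By (3) and cyclicity of the trace, $\operatorname{Tr}A_uB_v=\operatorname{Tr}\rho_{xy}\rho_{x'y'}$. Hence

$$\sum_{u\sim v}\operatorname{Tr}A_uB_v=N^4S,\qquad\operatorname{Tr}\mathsf{AB}=N^4\|\bar\rho\|_2^2.$$

A $d\times d$ matrix $Z$ satisfies $|\operatorname{Tr}Z|^2\le d\|Z\|_2^2$. Together with (4), this gives

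$$\langle T|A_u|T\rangle\le d_1\sum_{i,i'}\|K_{xi}TK_{x'i'}^\dagger\|_2^2=d_1\|T\|_2^2,$$

$$\langle T|B_v|T\rangle\le d_2\sum_{j,j'}\|L_{yj}^\dagger TL_{y'j'}\|_2^2=d_2\operatorname{Tr}(T^\dagger\xi T\xi).$$

We may therefore take $X=d_1I$ and $Y(T)=d_2\,\xi T\xi$. Let $\bar\rho_1,\bar\rho_2$ be the marginals of $\bar\rho$. Direct expansion gives

$$\operatorname{Tr}\mathsf AY=d_2N^2\|\bar\rho_1\|_2^2\le d_2^2N^2\|\bar\rho\|_2^2,\qquad\operatorname{Tr}X\mathsf B=d_1N^2\|\bar\rho_2\|_2^2\le d_1^2N^2\|\bar\rho\|_2^2.$$

Apply Lemma 7 to the unmarked vertices in each of the $\mu^2$ pairs of colour classes. By positivity, the three traces for each pair are at most the totals above. These edges thus contribute at most $19\mu^{5/2}N^3(d_1+d_2)\|\bar\rho\|_2^2$.

At most $2\mu^2N^2$ edges meet a marked vertex. Each contributes at most

$$1\le d_1d_2\|\bar\rho\|_2^2\le\tfrac14N(d_1+d_2)\|\bar\rho\|_2^2.$$

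Adding the two contributions proves (2).

Cauchy–Schwarz gives $P_S^2\le S\sum_z\operatorname{Tr}\Pi_z^2\le d_1d_2S$, which proves Item 2.

For Item 1, the same inequality and $d_1d_2\le N^2/4$ give $\sqrt S\ge2(1-\varepsilon)/N\ge\varepsilon$. Moreover,

$$\bar\rho\le2\sum_z\Pi_z\sigma_z\Pi_z+2\sum_z(I-\Pi_z)\sigma_z(I-\Pi_z).$$

The first sum has Hilbert–Schmidt norm at most $\sqrt S$, because the column $(\Pi_z)_z$ is a contraction. The second has trace at most $\varepsilon$. Hence $\|\bar\rho\|_2\le4\sqrt S$, and (2) gives Item 1. ∎

## Appendix C: Bounds on Total Communication

*Proof of Theorem 3.* Let $F=f^{\times n}$ and $M=N^n$. In Steps 1–3, the symbols $x,y,z$ denote $n$-tuples.

**Step 1: Smoothing.** Put $\bar\omega=\mathbb E_y\omega_y$ and $\tau=d_2\,\xi\otimes I$. Twirling $C_2$ by the $d_2^2$ Weyl operators shows that $\omega_y\le\tau$. In particular, $\|\tau^{-1/2}\omega_y\|_2\le1$. The operators

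$$Q_y=\mathbb E_x(\mathcal E_x^\dagger\otimes\mathrm{id})(\Pi_{F(x,y)})$$

satisfy $0\le Q_y\le I$ and $\mathbb E_y\operatorname{Tr}Q_y\omega_y=1-\varepsilon$. The first sparsity condition gives $\sum_yQ_y\le\mu^nI$.

Set $\lambda=10^4\mu^n/M$. Let $\Delta$ be the positive part of $\bar\omega-\lambda\tau$, let $T$ project onto its support, and put $t=\operatorname{Tr}T\bar\omega$. Both $\operatorname{Tr}\Delta$ and $\lambda\operatorname{Tr}T\tau$ are at most $t$. By Cauchy–Schwarz,

$$\begin{aligned}t&\le|\mathbb E_y\operatorname{Tr}T\omega_yQ_y|+|\mathbb E_y\operatorname{Tr}T\omega_y(I-Q_y)|\\&\le\big(\mathbb E_y\|Q_yT\tau^{1/2}\|_2^2\big)^{1/2}+\sqrt{t\varepsilon}\le\frac{\sqrt t}{100}+\sqrt{t\varepsilon}.\end{aligned}$$

Since $\varepsilon\le1/3$, we obtain $t<0.345$.

Define the contraction $g=(\lambda\tau)^{1/2}(\lambda\tau+\Delta)^{-1/2}$, and put $\tilde\omega_y=g\omega_yg^\dagger$. From $\bar\omega\le\lambda\tau+\Delta$ we get

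$$\mathbb E_y\tilde\omega_y\le\lambda\tau. \tag{8}$$

Writing $\operatorname{Re}g=(g+g^\dagger)/2\le I$, we also have

$$1-\operatorname{Re}\operatorname{Tr}g\bar\omega\le\operatorname{Tr}[(I-\operatorname{Re}g)(\lambda\tau+\Delta)]\le\operatorname{Tr}\Delta\le t.$$

The middle inequality uses operator monotonicity of the square root.

Define $\tilde\sigma_z$ and $\tilde s_y$ by replacing $\omega_y$ with $\tilde\omega_y$, keeping $\Gamma$ unchanged. The root fidelity of $\omega_y$ and $\tilde\omega_y$ is at least $|\operatorname{Tr}g\omega_y|$. By data processing, the root fidelity of $\bigoplus_z\sigma_z$ and $\bigoplus_z\tilde\sigma_z$ is at least $1-t$.

**Step 2: Success forces overlap.** Put

$$\beta=\operatorname{Tr}_A\bar\omega,\qquad\nu=\beta+I/d_2,\qquad\mathcal H=\mathcal H_\nu,\qquad\theta=\frac1{100d_1}.$$

Let $S_z=\sigma_z+\theta I\otimes\nu$ and $R_z=\mathcal H_{S_z}(\sigma_z)$. Then $0\le R_z\le I$. Operator concavity of $w\mapsto\ln(\theta I\otimes\nu+w\sigma_z)$ gives

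$$R_z\le\theta^{-1}(\mathrm{id}\otimes\mathcal H)(\sigma_z). \tag{9}$$

Cauchy–Schwarz and the arithmetic-mean bound give

$$(\operatorname{Tr}\Pi_z\sigma_z)^2\le\operatorname{Tr}(\sigma_zR_z)\,\langle\Pi_z,\mathcal H_{S_z}^{-1}(\Pi_z)\rangle\le\operatorname{Tr}(\sigma_zR_z)\operatorname{Tr}(\Pi_zS_z).$$

Now $\sum_z\operatorname{Tr}\Pi_zS_z=P_S+0.02$. A further application of Cauchy–Schwarz yields

$$r:=\sum_z\operatorname{Tr}\sigma_zR_z\ge\frac{P_S^2}{P_S+0.02}\ge\frac23-0.02.$$

Put $\tilde r=\sum_z\operatorname{Tr}\tilde\sigma_zR_z$. Data processing of fidelity under the test $\bigoplus_zR_z$ gives $1-t\le\sqrt{\tilde r}+\sqrt{1-r}$. Thus $\tilde r\ge1/400$, and (9) implies

$$\sum_z\operatorname{Tr}[\tilde\sigma_z(\mathrm{id}\otimes\mathcal H)(\sigma_z)]\ge\frac1{40000\,d_1}. \tag{10}$$

**Step 3: Factorizing the overlap.** Take Choi operators in a basis of $C_2$ that diagonalizes $\beta$. For $u=(x,x')$ and $v=(y,y')$, define the CP maps

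$$a_u=e_{x'}^\dagger e_x,\qquad b_v=s_{y'}\mathcal H\tilde s_y^\dagger.$$

Since $\langle e_x\tilde s_y,e_{x'}s_{y'}\mathcal H\rangle=\langle a_u,b_v\rangle$, inequality (10) becomes

$$\sum_{u\sim v}\langle a_u,b_v\rangle\ge\frac{M^4}{40000\,d_1}. \tag{11}$$

Let $m=\sum_y\tilde s_y$. Its Choi operator is $M\xi^{-1/4}(\mathbb E_y\tilde\omega_y)\xi^{-1/4}$. By (8) and $\operatorname{Tr}\mathbb E_y\tilde\omega_y\le1$, we have $\|m\|_2^2\le M^2\lambda d_2$.

Apply (6) to $\Psi=\bigoplus_y\xi^{-1/2}\mathcal S_y(\cdot)\xi^{-1/2}$ and $\zeta=\bigoplus_y\xi/M$. With the geometric-mean bound, this gives for every matrix $Z$

$$\mathbb E_y\|s_y\mathcal H(Z)\|_2^2\le\|\beta^{1/4}\mathcal H(Z)\beta^{1/4}\|_2^2\le\|\nu^{-1/4}Z\nu^{-1/4}\|_2^2\le d_2\|Z\|_2^2.$$

Therefore the maps $c_{y'}=\sum_yb_{(y,y')}=s_{y'}\mathcal Hm^\dagger$ satisfy

$$\sum_{y'}\|c_{y'}\|_2^2\le Md_2\|m\|_2^2\le10^4\mu^nM^2d_2^2. \tag{12}$$

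Say that an edge set $E$ has *type* $(h,C)$, for a symmetric matrix $C$, if it has two properties:

- It meets at most $h$ left vertices.
- Any two right vertices $(y_1,y_1')$ and $(y_2,y_2')$, possibly equal, have at most $C(y_1',y_2')$ common neighbours in $E$.

By (5), $\|a_u\|_2\le1$. By (3), $\langle b_{v_1},b_{v_2}\rangle\ge0$. Hence

$$\begin{aligned}\Big(\sum_{(u,v)\in E}\langle a_u,b_v\rangle\Big)^2&\le h\sum_u\Big\|\sum_{v:(u,v)\in E}b_v\Big\|_2^2\\&\le h\sum_{y_1',y_2'}C(y_1',y_2')\langle c_{y_1'},c_{y_2'}\rangle\le h\|C\|\sum_{y'}\|c_{y'}\|_2^2.\end{aligned} \tag{13}$$

**Step 4: Using sparsity.** Let $\mathbf J$ be the $N\times N$ all-ones matrix. Partition the edges of the collision graph of $f$ as follows.

- $E_0$ contains the edges with marked left endpoint. It has type $(\mu N,\ \mu N\mathbf J)$.
- For $1\le j\le\mu$, the set $E_j$ contains the remaining edges whose right endpoint has colour $j$. It has type $(N^2,\ \mu NI+\mu\mathbf J)$.

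The sum of $\sqrt{h\|C\|}$ over these sets is $(\mu+\mu\sqrt{2\mu})N^{3/2}\le3\mu^{3/2}N^{3/2}$.

The products $E_{j_1}\times\dots\times E_{j_n}$ partition the edges for $F$. Their parameters $h$ multiply, and their matrices $C$ are tensor products. Combining (11)–(13) gives

$$\frac{M^4}{40000\,d_1}\le(3\mu^{3/2})^nM^{3/2}\cdot100\,\mu^{n/2}Md_2.$$

Rearranging proves the theorem. ∎

## Appendix D: Sparsity of Polynomials and Latin Squares

### D.1 Algebraic Structure of Group-Like Polynomials

Up to sign, the Jacobian determinant of $(x_1,x_2,y_1,y_2)\mapsto(P(x_i,y_j))_{i,j}$ is

$$J=P_x^{11}P_x^{22}P_y^{12}P_y^{21}-P_x^{12}P_x^{21}P_y^{11}P_y^{22}.$$

Subscripts denote derivatives, and the superscript $ij$ denotes evaluation at $(x_i,y_j)$. The following criterion is known over $\mathbb C$ [11, 12]. We include a proof because we need rational coefficients.

**Lemma 8.** If $P\in\mathbb Z[x,y]$ depends on both variables and $J=0$, then $P$ is group-like.

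*Proof.* The identity $J=0$ implies $P_x/P_y=\alpha(x)/\beta(y)$ for nonzero rational functions $\alpha,\beta$ over $\mathbb Q$. Thus $dP=\eta\,(\alpha\,dx+\beta\,dy)$ with $\eta\in\mathbb Q(x,y)$. Taking the exterior derivative gives $d\eta\wedge dP=0$. Hence $\mathbb Q(P,\eta)$ has transcendence degree one.

The Gordan–Noether extension of Lüroth's theorem [22] states that a subfield of $\mathbb Q(x,y)$ of transcendence degree one that contains a nonconstant polynomial equals $\mathbb Q(R)$ for some polynomial $R$. Write $P=Q(R)$ with $Q$ in lowest terms. The numerator and denominator of $Q$, evaluated at $R$, generate the unit ideal. Since $P$ is a polynomial, so is $Q$. Also,

$$\alpha(x)=\varphi(R)R_x$$

for a nonzero rational function $\varphi$.

If $\varphi$ is a polynomial, then $R_x$ divides a nonzero polynomial in $x$ alone. Hence $R=g(x)+h(y)$.

Otherwise, let $c\in\mathbb C$ be a pole of $\varphi$. Suppose an irreducible $\pi\in\mathbb C[x,y]$ involving both variables divides $R-c$ exactly $e\ge1$ times. Then it divides $R_x$ exactly $e-1$ times. So $\alpha(x)$ has a pole along $\pi=0$, which is impossible. Hence $R-c=g(x)h(y)$, with both factors nonconstant. The identity $c=R-R_xR_y/R_{xy}$ shows that $c$ is rational. The coefficient matrix of $R-c$ is then rational of rank one, so $g$ and $h$ can be chosen rational. ∎

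### D.2 Bounds on Common Neighbours

The next argument adapts the treatment of common curve components in [13]. We use Bézout's inequality [23] in the following form. An affine set defined by polynomials of degree at most $k$ has at most $k^r$ irreducible components, where $r$ may be either the number of equations or the number of variables.

**Lemma 9.** Let $P$ have degree $k$, let $p\ge k+2$, and suppose $J\not\equiv0\pmod p$. There are sets $\mathcal X,\mathcal Y\subset\mathbb F_p$ of size $N=p-k$ on which $P$ is $k^5$-sparse.

*Proof.* Work over $\overline{\mathbb F}_p$. Call $x$ *degenerate* if $P(x,\cdot)$ is constant, and similarly for $y$. There are at most $k$ degenerate values of each variable. Choose $\mathcal X,\mathcal Y$ to avoid them. The first sparsity condition then holds.

For $v=(y,y')$, let $C_v=\{(x,x'):P(x,y)=P(x',y')\}$. If both coordinates of $v$ are nondegenerate, $C_v$ is a curve of degree at most $k$ that contains no axis-parallel line. The same holds with the variables exchanged.

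Call a pair $(\delta,\gamma)$ of irreducible plane curves a *symmetry* if neither is an axis-parallel line and

$$P(x,y)=P(x',y')\quad\text{for all }(x,x')\in\delta,\ (y,y')\in\gamma.$$

Each of these curves contains a point with nondegenerate coordinates. It follows that both have degree at most $k$.

There are at most $k^4$ symmetries. To see this, let $Z$ be the set in eight variables defined by the four equations $P(x_i,y_j)=P(x_i',y_j')$. For each symmetry, $\delta^2\times\gamma^2$ is an irreducible four-dimensional subset of $Z$. Its projection to the unprimed coordinates is dense, so it contains a point where $J\ne0$. There the four equations have independent differentials, and $Z$ has local dimension four. Hence $\delta^2\times\gamma^2$ is one of the at most $k^4$ components of $Z$.

Mark every vertex that lies on the corresponding curve of some symmetry. Each such curve contains at most $kN$ vertices, so at most $k^5N$ vertices are marked on each side.

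Let $v\in\mathcal Y^2$, and let $\delta$ be a component of $C_v$ that is not the first curve of a symmetry. The set $\{v':\delta\subset C_{v'}\}$ is defined by polynomials of degree at most $k$. Choosing a point of $\delta$ with nondegenerate coordinates shows that this set contains no axis-parallel line. Any other irreducible curve in it would form a symmetry with $\delta$. It is therefore finite, with at most $k^2$ points.

Thus $v$ shares such components with fewer than $k^3$ other vertices. Greedily colour $\mathcal Y^2$ with $k^3$ colours so that vertices sharing such a component receive different colours. For two vertices of the same colour, every vertex on a common component is marked. Their curves have at most $k^2$ further common points. Colour $\mathcal X^2$ in the same way. ∎

### D.3 Proof of the Dichotomy

*Proof of Theorem 1.*

*Item 1.* For large $p$, the polynomials $Q,g,h$ reduce modulo $p$. Put $m=\lceil\sqrt p\,\rceil$. To add two residues, the senders write each as two base-$m$ digits. They use the protocol of [1] to add these digit pairs in $\mathbb Z_{2m}^2$, with message dimension $2m$. No wraparound occurs, so the receiver recovers the integer sum. For multiplication, they add discrete logarithms, and each sends one further bit indicating a zero factor. Finally, the receiver applies $Q$.

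*Item 2.* By Lemma 8, $J\ne0$, so Lemma 9 applies for all large $p$. Restricting the inputs to $\mathcal X\times\mathcal Y$ raises the error to at most $(p/N)^2/(2p)\le1/N$. Apply Theorem 2.

*Item 3.* Call an instance *bad* if its inputs lie outside $\mathcal X\times\mathcal Y$. By Markov's inequality, at most $8kn/p$ instances are bad with probability at least $3/4$. Conditioned on this event, the error is at most $1/3$.

We can therefore fix the bad positions and their inputs to obtain a strategy with error at most $1/3$ for $n'\ge n(1-8k/p)$ uniform instances on $\mathcal X\times\mathcal Y$. Theorem 3 gives

$$\log(d_1d_2)\ge n'\big(\tfrac32\log N-\log(3k^{10})\big)-22\ge n\big(\tfrac32\log p-O(1)\big).$$

*Item 4.* For a group-like polynomial, $P_x/P_y$ is a function of $x$ times a function of $y$. For $xy+x^2$ this ratio is $2+y/x$, which is not of that form.

Apply Protocol 1 to pairs of instances, with $a_i=x_i$ and $b_i=x_i^2$. Sender 1 adds one bit per instance indicating whether $x_i=0$. In that case it uses $a_i=1$, and the receiver outputs zero. Each pair costs at most $\log(64p^3)$ qubits. ∎

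### D.4 Random Latin Squares

*Proof of Corollary 4.* We use the following case of [24, Theorem 1.1]. There is a constant $\Delta$ such that a uniformly random Latin square of order $N$ contains a given partial Latin square with $r$ cells, in at most $N/4$ rows and $N/4$ columns, with probability at most $(\Delta/N)^r$.

Mark the diagonal vertices $(x,x)$ and $(y,y)$, and use one colour. Diagonal vertices have only diagonal neighbours. Put $m=\lceil\log N\rceil$. Suppose that distinct off-diagonal vertices $(x_1,x_1')$ and $(x_2,x_2')$ have at least $3m$ common neighbours. The Latin property forces $x_1\ne x_2$ and $x_1'\ne x_2'$.

The neighbours $(y,y')$ of an off-diagonal vertex form the graph of a permutation without fixed points. We can therefore select $m$ common neighbours that use disjoint pairs of columns. They specify $4m$ cells in at most four rows and $2m$ columns.

There are at most $N^{2m}/m!$ choices for the column pairs and $N^{2m}$ choices for the symbols. A union bound over both sides of the graph bounds the failure probability by $2N^4\Delta^{4m}/m!=o(1)$. The communication bounds now follow from Theorems 2 and 3. ∎

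## Appendix E: Algebraic Structure at the Cut-Set Bound

*Proof of Theorem 6.* Sufficiency is the general DNC protocol of [1, Appendix B].

Conversely, suppose a strategy has no error. States with different outputs have orthogonal supports. There are $N$ outputs and the dimension is $N$, so $\rho_{xy}$ is a pure state determined by $z=f(x,y)$. These states form an orthonormal basis.

The marginal on $C_1$ does not depend on $y$, and varying $y$ produces every $z$. All the basis states thus have the same marginal on $C_1$, which must equal their average $I/d_1$. Likewise, their marginal on $C_2$ is $I/d_2$. Purity forces $d_1=d_2=d$. Hence

$$e_xs_y(T)=d^{-1}U_{f(x,y)}TU_{f(x,y)}^\dagger$$

for unitaries satisfying $\operatorname{Tr}U_z^\dagger U_{z'}=d\,\delta_{zz'}$.

We have $\langle e_x^\dagger e_x,s_ys_y^\dagger\rangle=\operatorname{Tr}\rho_{xy}^2=1$. By (5), equality holds in Cauchy–Schwarz. Therefore $e_x^\dagger e_x=s_ys_y^\dagger=\Xi$ for a single map $\Xi$, independent of $x$ and $y$. Fixing $x_0,y_0$, we obtain

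$$(e_xs_{y_0})(e_{x_0}s_{y_0})^\dagger(e_{x_0}s_y)=e_x\Xi^2s_y=(e_xs_y)(e_xs_y)^\dagger(e_xs_y)=d^{-2}e_xs_y.$$

With $V_z=U_zU_{f(x_0,y_0)}^\dagger$, this identity says

$$V_{f(x,y_0)}V_{f(x_0,y)}\propto V_{f(x,y)}.$$

The maps $x\mapsto f(x,y_0)$ and $y\mapsto f(x_0,y)$ are bijections. The $d^2$ distinct classes of the $V_z$ modulo phases are therefore closed under multiplication, so they form a group. This group is TNC because the $V_z$ are orthogonal, and the last display identifies $f$ with its table after relabelling. ∎
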